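# The complexity of adaptive discretization with guaranteed termination for tame unbounded semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive discretization can fail on semi-infinite programs (SIPs) with noncompact host sets, and several sufficient conditions for its convergence are known. We prove two converse results, which assume neither compactness, continuity, nor convexity. We call termination *guaranteed* if it holds for every *admissible run*, in which each iterate satisfies the previous cuts and has an objective value not exceeding the optimal one. First, let the data and the lower-level selection rule be definable in an o-minimal structure, e.g., built from polynomials, exp and log. Then termination is guaranteed if and only if there is a vector of $(n_x+1)n_y+1$ nonnegative integer counters that decreases lexicographically in every iteration, where $n_x$ and $n_y$ are the numbers of upper- and lower-level variables. Second, for semialgebraic data, if the length of admissible runs is bounded for each tolerance $\varepsilon$, then it is bounded by a polynomial in $1/\varepsilon$. For a fixed semialgebraic family over $\mathbb Q$, guaranteed termination also implies a primitive recursive iteration bound, provided the encoding size of the iterates has such a bound. A linear SIP with $n_x=n_y=n$ needs $n+1$ counters and has admissible runs of Ackermannian length.

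**Keywords—** semi-infinite programming, unbounded host sets, adaptive discretization, iteration complexity, o-minimality

## 1 Introduction

We consider semi-infinite programs of the form

$$f^*=\inf_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \forall y\in\mathcal Y\ [g(x,y)\le 0], \tag{SIP}$$

with host sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Y\subseteq\mathbb R^{n_y}$. The procedure of Blankenship and Falk [4], which provides the lower bounds in [15], replaces $\mathcal Y$ by a finite subset. It solves the resulting problem and adds a point $y$ whose constraint is violated.

For compact host sets and continuous functions, each new constraint cuts off a ball of fixed radius around the current iterate until the violation falls below a tolerance $\varepsilon$. A packing argument then gives termination and an a priori iteration bound. Jungen, Djelassi and Mitsos [13] showed that, with unbounded host sets, the cuts can become arbitrarily weak and the iterates can converge to an infeasible point. They also gave assumptions under which the packing argument is recovered.

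We ask the converse question. Suppose that termination is guaranteed, for whatever reason. What takes the place of compactness, and how many iterations can be needed? The usual convergence proofs, including those in [13], use the optimality of an iterate $x^k$ only through $f(x^k)\le f^*$. We therefore call termination guaranteed if it holds for all iterates that satisfy this inequality and the previous cuts. Our answers are as follows.

1. For data definable in an o-minimal structure, guaranteed termination always results from nested compactness arguments. Their depth is at most $(n_x+1)n_y+1$, regardless of the functions involved (Theorem 1).
2. For semialgebraic data, there is nothing between a polynomial bound and no bound. The worst-case number of iterations is either $O(\varepsilon^{-\kappa})$ for some $\kappa$, or infinite for all small $\varepsilon$ (Theorem 2 and Corollary 2).

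The proofs use only that each iterate must be compatible with each earlier one. Both theorems are thus statements about arbitrary definable, respectively semialgebraic, binary relations. They also apply to other procedures that retain all their cuts, e.g., the lower-bounding procedure for generalized SIPs in [16].

Earlier work on cutting-plane and discretization methods gives sufficient conditions for convergence [11, 13], rates under compactness and regularity [19], or reformulations of polynomial SIPs with noncompact lower-level sets [21]. The closest results to ours come from combinatorics and program verification.

Dickson's lemma [8] states that every infinite sequence in $\mathbb N^n$ contains two terms $a^i\le a^j$ with $i<j$. Figueira et al. [12] give primitive recursive bounds, for fixed $n$, on sequences of controlled growth without such a pair. Theorem 1 and Corollary 1 extend bounds of this kind from one relation to whole classes of relations. The existence of infinite compatible sequences is treated for linear arithmetic in [3].

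Bukh and Matoušek [6] show that, for relations given by polynomial equations, a sufficiently long compatible sequence implies an infinite one. They observe that this fails for inequalities, where the maximal length can be finite and grow with a coefficient. Theorem 2 limits this growth for binary relations. Our main tools are the definability of Hausdorff limits [5, 10, 14], a Ramsey theorem of Pór [18], and quantifier elimination in valued fields [1, 7, 17].

Section 2 fixes the definitions and assumptions. Sections 3 and 4 prove the two theorems. Section 5 gives examples that delimit them, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation, formulation and definitions

**Definition 1** (*Lower-bounding procedure*) In iteration $k\ge1$, the point $x^k$ solves

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y^i)\le0,\quad i<k. \tag{LBP}$$

The lower-level problem

$$g^*(x^k)=\sup_{y\in\mathcal Y} g(x^k,y) \tag{LLP}$$

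then either proves $x^k$ feasible or furnishes $y^k$ with $(x^k,y^k)\in\mathcal S$. The *selection rule* $\mathcal S\subseteq\{(x,y)\in\mathcal X\times\mathcal Y: g(x,y)>0\}$ is the set of answers the solver may return. The procedure stops if (LBP) is infeasible, if $x^k$ is feasible, or if $\eta(x^k,y^k)\le\varepsilon$ for a given *error function* $\eta$.

Typical rules are exact maximization, the condition $g(x,y)\ge\alpha g^*(x)$ with $\alpha\in(0,1)$, and the minimum-norm rule of [13]. Typical error functions are $g(x,y)$ and, for finite $f^*$, the gap $f^*-f(x)$. We put $f^*=+\infty$ for infeasible problems.

**Definition 2** (*Admissible run*) Let

$$\mathcal Z_\varepsilon=\{(x,y)\in\mathcal S: f(x)\le f^*,\ \eta(x,y)>\varepsilon\},\qquad \mathcal C=\{(x,y)\in\mathcal X\times\mathcal Y: g(x,y)\le0\}.$$

An admissible run is a finite or infinite sequence of pairs $(x^k,y^k)\in\mathcal Z_\varepsilon$ with $(x^j,y^i)\in\mathcal C$ for all $i<j$. The supremum of the lengths of admissible runs is $N(\varepsilon)$. Termination is *guaranteed* at $\varepsilon$ if no admissible run is infinite.

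The nonterminal iterations of the procedure form an admissible run because (LBP) relaxes (SIP). Conversely, the procedure can produce every admissible run if $f$ is replaced by $\max\{f,f^*\}$, or by a constant when (SIP) is infeasible.

**Definition 3** (*Progress measure*) A progress measure with $m$ counters assigns a vector in $\mathbb N^m$ to every finite admissible run, including the empty one. The vector must decrease strictly in the lexicographic order whenever the run is extended.

One counter suffices exactly if $N(\varepsilon)<\infty$. In general, $m$ counters suffice exactly if the tree of admissible runs has ordinal rank less than $\omega^m$.

### 2.2 Assumptions

An o-minimal structure is a class of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals [9]. The semialgebraic sets form such a structure, as do the sets definable with exp and log [22].

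**Assumption 1** (*Definable data*) The sets $\mathcal X,\mathcal Y,\mathcal S$ and the functions $f,g,\eta$ are definable in one o-minimal structure.

**Assumption 2** (*Semialgebraic data*) These sets and functions are semialgebraic.

The rules and error functions listed above inherit either property from $\mathcal X,\mathcal Y,f,g$.

### 2.3 Results from the literature

We use the following properties of definable sets [9], with $\dim\emptyset=-\infty$:

- They are locally connected.
- The frontier $\operatorname{cl}(A)\setminus A$ of a nonempty set $A$ has smaller dimension than $A$.
- The dimension of a fibre depends definably on the base point, and the dimensions of base and fibre add.
- A definable set covered by countably many definable sets of dimension at most $j$ has dimension at most $j$.

A *definable collection* is the set of fibres of a definable set. By definable choice it can be parametrized injectively, which defines its dimension and its definable subsets.

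**Fact 1** (*Hausdorff limits* [5, 10, 14]) *Let $\mathcal A\neq\emptyset$ be a definable collection of nonempty compact subsets of a cube. Its closure $\operatorname{cl}\mathcal A$ in the Hausdorff metric is a compact definable collection, and $\dim(\operatorname{cl}\mathcal A\setminus\mathcal A)<\dim\mathcal A$. If all members of $\mathcal A$ have dimension at most $e$, so do all members of $\operatorname{cl}\mathcal A$.*

Let $\mathbb K$ be the real closed field of real Puiseux series in a positive infinitesimal $t$. Let $\operatorname{val}:\mathbb K\setminus\{0\}\to\mathbb Q$ give the lowest exponent. We call a set *val-definable* if it is given by a parameter-free first-order formula in the ordered fields $\mathbb K$ and $\mathbb R$, the ordered group $\mathbb Q$, the map $\operatorname{val}$, and the leading coefficient map.

**Fact 2** (*Quantifier elimination* [1, 7, 17]) *Let $\Theta\subseteq\mathbb K^a\times\mathbb Q^b$ be val-definable. Then $\mathbb K^a$ splits into finitely many val-definable pieces with the following property. For each piece $\mathcal G$ there are a vector $h$ of integer polynomials, none of which has a zero on $\mathcal G$, and a set $\Lambda$ given by a Boolean combination of linear inequalities, such that the fibres satisfy $\Theta_x=\Lambda_{\operatorname{val}h(x)}$ for all $x\in\mathcal G$.*

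## 3 Lexicographic progress for definable data

**Theorem 1** *Under Assumption 1, termination is guaranteed at $\varepsilon$ if and only if there is a progress measure with $m=(n_x+1)n_y+1$ counters.*

Sufficiency holds because the lexicographic order on $\mathbb N^m$ is a well-order. For necessity, write $\mathcal Z=\mathcal Z_\varepsilon$ and suppose that no admissible run is infinite. We may assume $\mathcal Z\neq\emptyset$. After applying $s\mapsto s/(1+|s|)$ to each coordinate of $y$, we may also assume $\mathcal Y\subseteq[-1,1]^{n_y}$.

The idea is to compactify $\mathcal X$ by identifying each $x$ with the set of cuts that remove it. In this compactification, the boundary of a cut passes through a given point only for a lower-dimensional set of cuts. This permits an induction on the dimension of the set of cuts.

### 3.1 Compactification of the upper-level host set

Let $\mathcal D\subseteq\mathcal Y$ be definable with $e=\dim\mathcal D\ge1$. For $x\in\mathcal X$ put

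$$A(x)=\operatorname{cl}\{y\in\mathcal D:(x,y)\in\mathcal C\},\qquad B(x)=\operatorname{cl}\{y\in\mathcal D:(x,y)\notin\mathcal C\},$$

and $w(x)=(A(x),B(x))$. We encode a pair $(A,B)$ of possibly empty compact sets as $(A\times\{1\})\cup(B\times\{2\})\cup\{0\}$. Let $d$ be the Hausdorff distance of the encodings.

By Fact 1, the closure $\mathcal W$ of $w(\mathcal X)$ is a compact definable collection of dimension at most $n_x$. We write its points as $w=(A_w,B_w)$. All objects in this subsection depend on $\mathcal D$.

**Lemma 1** *For every $w\in\mathcal W$, $\dim(A_w\cap B_w)<e$.*

*Proof* The sets $A(x)$ and $B(x)$ cover $\operatorname{cl}\mathcal D$. They are the closures of two disjoint subsets of $\mathcal D$, so their intersection lies in the union of the two frontiers and has dimension less than $e$.

Choose $x_k$ such that $w(x_k)\to w$ and the sets $A(x_k)\cap B(x_k)$ converge or are all empty. Let $y\in A_w\cap B_w$. For large $k$, any given connected neighborhood of $y$ in $\operatorname{cl}\mathcal D$ meets both closed sets $A(x_k)$ and $B(x_k)$, and hence their intersection. By local connectedness, $y$ lies in the limit of the intersections. This limit has dimension less than $e$ by Fact 1. □

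Define the definable function

$$\delta(w)=\inf\big(\{1\}\cup\{d(w,w(x)):(x,y)\in\mathcal Z,\ y\in\mathcal D\setminus B_w\}\big),\qquad w\in\mathcal W. \tag{1}$$

Put $\mathcal F_{n_x}=\mathcal W$ and, for $j=n_x,\dots,0$,

$$\mathcal F_{j-1}=\bigcap_{\tau>0}\operatorname{cl}\{w\in\mathcal F_j:\delta(w)<\tau\}.$$

These sets are compact, definable and nested. By construction, $\delta$ has a positive lower bound on every compact subset of $\mathcal F_j\setminus\mathcal F_{j-1}$.

**Lemma 2** *The function $\delta$ is positive, and $\dim\mathcal F_j\le j$ for all $j$. In particular, $\mathcal F_{-1}=\emptyset$.*

*Proof* Suppose $\delta(w)=0$. We choose pairs $(x^k,y^k)\in\mathcal Z$ with $y^k\in\mathcal D\setminus B_w$ one after another. Since $B_w$ is closed, we can take $w(x^k)$ so close to $w$ that $y^i\notin B(x^k)$ for all $i<k$. Then $(x^k,y^i)\in\mathcal C$ for all $i<k$. This is an infinite admissible run, a contradiction.

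Now let $\dim\mathcal F_j\le j$. For each integer $k\ge1$, the set $\{w\in\mathcal F_{j-1}:\delta(w)\ge1/k\}$ lies in the frontier of $\{w\in\mathcal F_j:\delta(w)<1/k\}$. By Fact 1, its dimension is at most $j-1$. These sets cover $\mathcal F_{j-1}$ because $\delta>0$. □

### 3.2 Proof of Theorem 1

**Definition 4** (*Patch*) Let $\mathcal D$ be as above, and let $\mathcal K\subseteq\mathcal W$ be nonempty, compact and definable. Let $j$ be the least index for which $\mathcal T=\mathcal K\cap\mathcal F_j$ is nonempty. The pair $(\mathcal D,\mathcal K)$ is a patch if

$$\operatorname{diam}\mathcal K<\inf_{\mathcal T}\delta. \tag{2}$$

Its *type* is $(e,j)$ and its *weight* is $1+\dim\mathcal T$. Put

$$\mathcal T_y=\{w\in\mathcal T:y\in A_w\cap B_w\},\qquad\mathcal D'=\{y\in\mathcal D:\dim\mathcal T_y=\dim\mathcal T\}.$$

The patch *covers* the pairs $(x,y)\in\mathcal Z$ with $y\in\mathcal D\setminus\mathcal D'$ and $w(x)\in\mathcal K$.

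In addition, each point $y\in\mathcal Y$ is a patch of type $(0,0)$ and weight $1$. It covers the pairs in $\mathcal Z$ with second component $y$.

Type $(e,j)$ is *lower* than $(e',j')$ if $e<e'$, or if $e=e'$ and $j>j'$. By Lemma 2, there are $(n_x+1)n_y+1$ possible types.

By Lemma 1, the set $\{(w,y):y\in\mathcal D,\ w\in\mathcal T_y\}$ has dimension at most $\dim\mathcal T+e-1$. Its part over $\mathcal D'$ has dimension $\dim\mathcal T+\dim\mathcal D'$. Hence

$$\dim\mathcal D'<e. \tag{3}$$

**Lemma 3** *Let $\mathcal D\subseteq\mathcal Y$ be definable of dimension $e\ge0$.*

*(a) The set $\mathcal Z(\mathcal D)=\{(x,y)\in\mathcal Z:y\in\mathcal D\}$ is covered by finitely many patches of types $(e',\cdot)$ with $e'\le e$.*

*(b) Let $e\ge1$ and let $\mathcal K\subseteq\mathcal W$ be compact and definable. The set $\mathcal Z(\mathcal D,\mathcal K)=\{(x,y)\in\mathcal Z(\mathcal D):w(x)\in\mathcal K\}$ is covered by finitely many patches $(\mathcal D,\mathcal K_i)$ with $\mathcal K_i\subseteq\mathcal K$, together with finitely many patches of types $(e',\cdot)$ with $e'<e$. If $(\mathcal D,\mathcal K)$ is a patch, no other patch of the first kind is needed.*

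*Proof* We use induction on $e$. For $e=0$, the set $\mathcal D$ is finite and (a) is clear. For $e\ge1$, (a) follows from (b) with $\mathcal K=\mathcal W$.

If $(\mathcal D,\mathcal K)$ is a patch, it covers $\mathcal Z(\mathcal D,\mathcal K)$ except for a subset of $\mathcal Z(\mathcal D')$. By (3), the induction hypothesis covers the latter.

It remains to write a nonempty $\mathcal K$ as a finite union of sets that form patches with $\mathcal D$. Let $j$ be least with $\mathcal K\cap\mathcal F_j\ne\emptyset$. The infimum $\delta_0$ of $\delta$ on this intersection is positive. Cover $\mathcal K$ by finitely many closed balls of radius $\delta_0/3$ and intersect them with $\mathcal K$. The pieces that meet $\mathcal F_j$ satisfy (2). The other nonempty pieces have a larger least index, and we repeat the argument on them. This ends after at most $n_x+1$ rounds. □

*Proof of Theorem 1* We attach to each finite admissible run a finite list of patches that covers all pairs by which the run can be extended. For the empty run, we use Lemma 3(a) with $\mathcal D=\mathcal Y$. When the run is extended by $(x,y)$, we choose a patch in the list that covers $(x,y)$ and proceed as follows.

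1. *The patch has type $(0,0)$.* We delete it. Indeed, a later pair $(x',y)$ would lie in $\mathcal Z\cap\mathcal C$, and repeating that pair would give an infinite admissible run.

2. *The patch is $(\mathcal D,\mathcal K)$, of type $(e,j)$.* Put $\mathcal K'=\{w\in\mathcal K:y\in A_w\}$, which is compact and definable. Every later pair $(x',y')$ satisfies $(x',y)\in\mathcal C$, so $y\in A(x')$. Thus the later pairs covered by the patch lie in $\mathcal Z(\mathcal D,\mathcal K')$. We replace the patch by the cover of this set from Lemma 3(b).

   For $w\in\mathcal T$, condition (2) gives $d(w,w(x))<\delta(w)$, and then (1) forces $y\in B_w$. Hence $\mathcal K'\cap\mathcal F_j=\mathcal T_y$. Since $y\notin\mathcal D'$, this set has smaller dimension than $\mathcal T$. If it is nonempty, $(\mathcal D,\mathcal K')$ is a patch of the same type and smaller weight, and all other new patches have lower type. If it is empty, all new patches have lower type.

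In both cases, the total weight of one type decreases and those of all higher types are unchanged. The total weights, listed from the highest type to the lowest, form the required progress measure. □

**Remark 1** The proof uses only the definability of $\mathcal Z$ and $\mathcal C$. Let $\mathcal E$ be any definable relation on $\mathbb R^d$ that admits no infinite sequence with $(z^i,z^j)\in\mathcal E$ for all $i<j$. Taking $\mathcal Z$ to be the diagonal shows that the tree of finite such sequences has rank less than $\omega^{d^2+d+1}$.

### 3.3 Bound on the number of iterations

A lower counter can be reset to a large value. For semialgebraic data, this value is controlled by the encoding size of the iterates.

**Corollary 1** *Consider a family of instances whose sets $\mathcal Y,\mathcal Z_\varepsilon,\mathcal C$ are given by fixed semialgebraic formulas over $\mathbb Q$ with a parameter vector $c$ that includes $\varepsilon$. For every primitive recursive function $\psi$ there is a primitive recursive function $\Psi$ with the following property.*

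*Let $c$ be rational of bit size at most $L$, and let termination be guaranteed for $c$. Then every admissible run whose $k$-th pair is real algebraic of encoding size at most $\psi(L,k)$, for all $k$, has length at most $\Psi(L)$.*

*Proof* Each patch above arises from $\mathcal Y$ by a number of operations bounded in terms of $n_x$ and $n_y$. The operations are intersection with a ball, passage from $\mathcal K$ to $\mathcal K'$, and passage from $\mathcal D$ to $\mathcal D'$. By descending induction on $e$ and Fact 1, the sets $\mathcal D$, $A_w$ and $B_w$ that occur have bounded description complexity, uniformly in $c$.

We can therefore represent each $w$ by the coefficients of a description in one fixed format. All objects in the construction are then given by finitely many fixed first-order formulas in $c$, the iterates, and the centers and radii of the balls. We choose the centers successively as algebraic sample points of the uncovered part of $\mathcal K$. They are $\delta_0/3$-separated, so there are at most $2^{O(\delta_0^{-n_y})}$ of them.

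Quantifier elimination and the computation of sample points are primitive recursive [2]. Hence so are the initialization and the update of the list. (We abort if $\delta_0=0$, which does not occur under the hypothesis.) The entries of the counter vector $r^k$ after $k$ iterations are thus bounded by a primitive recursive function $H(L,k)$.

Put $T_0(k)=k+1$, and let $T_{i+1}(k)$ result from applying $T_i$ to $k$ exactly $H(L,k)+1$ times. We claim that the first $m-i$ entries of $r^k$ and $r^{T_i(k)}$ do not all agree, whenever both vectors exist. For $i=0$ this is clear. Suppose it holds for $i$ and fails for $i+1$. Then the first $m-i-1$ entries are constant from $k$ to $T_{i+1}(k)$. In this range, entry $m-i$ never increases and decreases at least $H(L,k)+1$ times, which is impossible.

For $i=m$, the claim shows that $r^{T_m(0)}$ does not exist. The number $T_m(0)$ is primitive recursive in $L$. □

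## 4 Polynomial iteration bounds for semialgebraic data

Let $\mathcal E\subseteq\mathbb R^{n_c}\times\mathbb R^d\times\mathbb R^d$. A *chain* for $c\in\mathbb R^{n_c}$ is a sequence with $(c,z^i,z^j)\in\mathcal E$ for all $i<j$. Let $N(c)$ be the supremum of the lengths of chains.

**Theorem 2** *If $\mathcal E$ is semialgebraic, there is a semialgebraic function $\beta:\mathbb R^{n_c}\to\mathbb R$ such that, for every $c$, either $N(c)=\infty$ or $N(c)\le\beta(c)$.*

We show that a long chain contains a short subchain on which every defining polynomial is almost a product, with polynomially small relative error. If this error can be made arbitrarily small, there are chains of every length.

### 4.1 Dominant terms and configurations

After adding the coefficients of the description of $\mathcal E$ to $c$, we may assume the following. There are integer polynomials $P_1,\dots,P_M$ in $(c,z,z')$ and a set $\Sigma\subseteq\{-1,0,1\}^M$ such that $\mathcal E$ consists of the points whose sign vector lies in $\Sigma$. Let $v(z)\in\mathbb R^n$ list all monomials up to a sufficient degree, including $1$. Then

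$$P_\ell(c,z,z')=v(z)^\top T_\ell(c)\,v(z')$$

for polynomial matrices $T_\ell$. We usually omit $c$.

The next lemma is a consequence of Pór's theorem [18, Theorem 1.3]. Appendix A gives a self-contained proof.

**Lemma 4** *For all $n,M,k$ there is $k'$ with the following property. Given nonzero vectors $v^1,\dots,v^{k'}\in\mathbb R^n$ and $n\times n$ matrices $T_1,\dots,T_M$, there is a subsequence of length $k$ of the form $v^i=Gu^i$, with $G\in\mathbb R^{n\times n}$ and $u^i\in(0,\infty)^n$, such that for each $\ell$ one of the following holds.*

*(a) $G^\top T_\ell G=0$.*

*(b) In the expansion*
$$(v^i)^\top T_\ell v^j=\sum_{\mu,\nu}(G^\top T_\ell G)_{\mu\nu}u^i_\mu u^j_\nu,$$
*the term at one fixed position is nonzero for all $i<j$, and its absolute value is at least three times the sum of the absolute values of the others.*

In case (b), the sum lies between $2/3$ and $4/3$ times the dominant term. In both cases, the sign of the sum is the same for all $i<j$, and no term exceeds $3/2$ times the sum in absolute value.

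**Definition 5** (*Configuration*) A *frame* $\pi$ for $c$ consists of $s\in\Sigma$, a matrix $G\in\mathbb R^{n\times n}$ and vectors $a_\ell,b_\ell\in\mathbb R^n$ such that

$$Q_\ell=G^\top\big(T_\ell(c)-s_\ell a_\ell b_\ell^\top\big)G$$

vanishes whenever $s_\ell=0$. Write $a_\ell(z)=a_\ell^\top v(z)$ and $b_\ell(z)=b_\ell^\top v(z)$.

Let $\mathcal H_{c,\pi}$ be the set of pairs $(\xi,\zeta)$ of $M\times n$ arrays with positive entries for which there are $z\in\mathbb R^d$ and $u\in(0,\infty)^n$ with $v(z)=Gu$ and

$$a_\ell(z)>0,\quad b_\ell(z)>0,\quad |(Q_\ell)_{\mu\nu}|\,u_\mu\le\xi_{\ell\nu}a_\ell(z),\quad u_\nu\le\zeta_{\ell\nu}b_\ell(z)\qquad\text{for all }\ell,\mu,\nu.$$

If $\pi$ is not a frame, put $\mathcal H_{c,\pi}=\emptyset$. A *$\rho$-configuration of length $k$* for $c$ consists of a frame and points $(\xi^i,\zeta^i)\in\mathcal H_{c,\pi}$, $i=1,\dots,k$, with

$$\xi^i_{\ell\nu}\,\zeta^j_{\ell\nu}\le1/\rho\qquad\text{for all }\ell,\nu\text{ and }i<j. \tag{4}$$

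**Lemma 5** *(a) If $\rho>n^2$, a $\rho$-configuration of length $k$ yields a chain of length $k$.*

*(b) For every $k\ge2$ there is an integer $\kappa_0$, independent of $c$ and $\rho\ge1$, such that a chain of length at least $(2\rho)^{\kappa_0}$ yields a $\rho$-configuration of length $k$.*

*Proof* (a) Let $z^i,u^i$ belong to $(\xi^i,\zeta^i)$. For $i<j$,

$$|P_\ell(z^i,z^j)-s_\ell a_\ell(z^i)b_\ell(z^j)|=|(u^i)^\top Q_\ell u^j|\le\frac{n^2}{\rho}\,a_\ell(z^i)b_\ell(z^j).$$

The left side vanishes if $s_\ell=0$. Hence $P_\ell(z^i,z^j)$ has sign $s_\ell$ in every case.

(b) Let $k_1$ be the number given by Lemma 4 for length $k$, and $k_2$ the number for length $k_1+2$. We proceed in three steps.

1. *Greedy selection.* Among $R$ real numbers, at least $\sqrt{R/(8\rho)}$ are either within $1/(3\rho)$ of one another or pairwise more than $2$ apart. Indeed, split $\mathbb R$ into half-open intervals of length $1/(3\rho)$. If no interval contains that many numbers, take one number from every $(\lceil6\rho\rceil+1)$-th occupied interval.

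   We select $k_2$ terms from a pool that initially is the whole chain. In round $i$, we remove the first term $z^i$ of the pool. We keep a largest part of the rest on which all $P_\ell(z^i,\cdot)$ have constant sign. Then, for each $h<i$ and each $\ell$ such that $P_\ell(z^h,\cdot)$ and $P_\ell(z^i,\cdot)$ are nonzero on the pool, we thin the pool by applying the observation to
   $$\log\big|P_\ell(z^i,\cdot)/P_\ell(z^h,\cdot)\big|.$$
   The number of operations depends only on $k_2$ and $M$. Each one reduces the pool size $R$ to no less than $(R-1)/3^M$ or $\sqrt{R/(8\rho)}$. Thus the selection succeeds for a suitable $\kappa_0$.

2. *Approximate factorization.* Apply Lemma 4 to the vectors $v(z^i)$ and the matrices $T_\ell(c)$. Call the resulting terms $z^0,\dots,z^{k_1+1}$. Their pairs have a common sign vector $s\in\Sigma$. For $s_\ell\ne0$ and $h<i<j<j'$, consider
   $$\chi=\frac{P_\ell(z^i,z^j)\,P_\ell(z^h,z^{j'})}{P_\ell(z^h,z^j)\,P_\ell(z^i,z^{j'})}.$$
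   The dominant terms cancel, so $1/4\le\chi\le4$. By step 1, $|\log\chi|$ is either at most $1/(3\rho)$ or greater than $2$. Since $\log4<2$, the former holds. Hence $|\chi-1|\le2/(3\rho)$.

   For $s_\ell\neq0$, put
   $$a_\ell(z)=\frac{P_\ell(z,z^{k_1+1})}{P_\ell(z^0,z^{k_1+1})},\qquad b_\ell(z)=s_\ell P_\ell(z^0,z).$$
   For $s_\ell=0$, put $a_\ell(z)=b_\ell(z)=1$. These functions are linear in $v(z)$ and positive at $z^1,\dots,z^{k_1}$. Taking $h=0$ and $j'=k_1+1$ gives, for $1\le i<j\le k_1$,
   $$|P_\ell(z^i,z^j)-s_\ell a_\ell(z^i)b_\ell(z^j)|\le\frac{2|s_\ell|}{3\rho}\,a_\ell(z^i)b_\ell(z^j). \tag{5}$$

3. *Termwise bounds.* Apply Lemma 4 to $v(z^1),\dots,v(z^{k_1})$ and the matrices $T_\ell(c)-s_\ell a_\ell b_\ell^\top$. This gives $k$ terms, a matrix $G$ and vectors $u^i$. By (5), $Q_\ell=0$ whenever $s_\ell=0$, and
   $$|(Q_\ell)_{\mu\nu}|\,u^i_\mu u^j_\nu\le a_\ell(z^i)b_\ell(z^j)/\rho\qquad(i<j).$$
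   Put $\zeta^i_{\ell\nu}=u^i_\nu/b_\ell(z^i)$ and $\xi^i_{\ell\nu}=\max_\mu|(Q_\ell)_{\mu\nu}|u^i_\mu/a_\ell(z^i)$. Replace zero entries of $\xi^i$ by sufficiently small positive numbers. Then (4) holds. □

### 4.2 Proof of Theorem 2

Let $\mathcal P_k$ be the set of parameters $c$ that admit a $\rho$-configuration of length $k$ for every $\rho>0$. These sets are semialgebraic and decrease with $k$.

**Lemma 6** *There is $k_0\ge2$ such that $\mathcal P_k=\mathcal P_{k_0}$ for all $k\ge k_0$.*

*Proof* Interpret Definition 5 over $\mathbb K$. A real $c$ lies in $\mathcal P_k$ if and only if there are a frame over $\mathbb K$ and points $(\xi^i,\zeta^i)\in\mathcal H_{c,\pi}(\mathbb K)$ with

$$\operatorname{val}\xi^i_{\ell\nu}+\operatorname{val}\zeta^j_{\ell\nu}>0\qquad\text{for all }\ell,\nu\text{ and }1\le i<j\le k. \tag{6}$$

For necessity, transfer the sentence $c\in\mathcal P_k$ to $\mathbb K$ by Tarski's principle and take $\rho=1/t$. For sufficiency, (6) implies (4) for every real $\rho>0$, and the existence of a $\rho$-configuration transfers back to $\mathbb R$.

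Apply Fact 2 to the set whose fibre over $(c,\pi)$ is $\operatorname{val}\mathcal H_{c,\pi}(\mathbb K)$. For each piece $\mathcal G$, with its data $h$ and $\Lambda$, put

$$\Delta_{\mathcal G}(c)=\{\operatorname{val}h(c,\pi):(c,\pi)\in\mathcal G\}.$$

Then $c\in\mathcal P_k$ exactly if, for some $\mathcal G$ and some $\gamma\in\Delta_{\mathcal G}(c)$, the fibre $\Lambda_\gamma$ contains a sequence of $k$ points satisfying the linear inequalities in (6). For every $k$, membership in $\mathcal P_k$ therefore depends only on the sets $\Delta_{\mathcal G}(c)$.

Now apply Fact 2 to $\{(c,\gamma):\gamma\in\Delta_{\mathcal G}(c)\}$. Nonzero real numbers have valuation $0$, so $\Delta_{\mathcal G}(c)$ takes only finitely many values for real $c$. Thus all $\mathcal P_k$ are unions of classes of one finite partition of $\mathbb R^{n_c}$. A decreasing sequence of such unions is eventually constant. □

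*Proof of Theorem 2* If $c\in\mathcal P_{k_0}$, then $N(c)=\infty$ by Lemmas 6 and 5(a), and we put $\beta(c)=0$. Otherwise,

$$\rho(c)=1+\sup\big(\{0\}\cup\{\rho>0:c\text{ admits a }\rho\text{-configuration of length }k_0\}\big)$$

is finite. It is semialgebraic in $c$ because $k_0$ is fixed. Lemma 5(b) gives $N(c)\le\beta(c):=(2\rho(c))^{\kappa_0}$. □

**Corollary 2** *Under Assumption 2, exactly one of the following holds.*

1. *There are constants $C,\kappa$ with $N(\varepsilon)\le C\varepsilon^{-\kappa}$ for all $\varepsilon\in(0,1]$.*
2. *$N(\varepsilon)=\infty$ for all small $\varepsilon>0$, but for every $\varepsilon>0$ there is a progress measure with $(n_x+1)n_y+1$ counters.*
3. *For all small $\varepsilon>0$ there is an infinite admissible run.*

*Proof* Apply Theorem 2 with $c=\varepsilon$ and $z=(x,y)$ to the relation given by $z,z'\in\mathcal Z_\varepsilon$ and $(x',y)\in\mathcal C$. A semialgebraic function of $\varepsilon$ is $O(\varepsilon^{-\kappa})$ as $\varepsilon\downarrow0$ for some $\kappa$, and $N$ is nonincreasing. Hence case 1 holds if $N(\varepsilon)$ is finite for all $\varepsilon>0$. Otherwise, $N(\varepsilon)=\infty$ for all small $\varepsilon$, and Theorem 1 gives case 2 or case 3. □

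## 5 Illustrative examples

Case 3 of Corollary 2 occurs in the examples of [13]. All problems below are infeasible, and we use $\eta=g$ and $\varepsilon<1/2$.

### 5.1 A linear SIP with $\mathcal X$ compact and $\mathcal Y$ unbounded

Consider

$$\min_{x\in[0,1]^n}x_1\quad\text{s.t.}\quad\forall y\in[0,\infty)^n\ [1-x^\top y\le0]. \tag{E1}$$

Here $g^*\equiv1$. We use the rule $g\ge g^*/2$, i.e., $x^\top y\le1/2$.

Termination is guaranteed. In an infinite run, Dickson's lemma applied to $\lfloor4ny^k\rfloor$ would give $i<j$ with $y^j\ge y^i-1/(4n)$ in each component. Then $(x^j)^\top y^j\ge(x^j)^\top y^i-1/4\ge3/4$, which violates the rule.

There is no a priori bound, even for $n=1$ with (LBP) solved exactly. The first iterate is $0$, and $y^1=2^p$ is an exact maximizer for any $p\in\mathbb N$. With $y^k=1/(2x^k)$ afterwards, the iterates are $2^{-p},2^{1-p},\dots,1$. Thus case 2 occurs.

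For general $n$ and $a\in\mathbb N^n$, put $x(a)_l=(2n)^{-a_l}$ and $y(a)_l=(2n)^{a_l-1}$. Then $x(a)^\top y(a)=1/2$, and $x(a')^\top y(a)\ge1$ whenever $a'_l<a_l$ for some $l$. Every lexicographically decreasing sequence in $\mathbb N^n$ therefore gives an admissible run. The tree of runs has rank at least $\omega^n$, so at least $n+1$ counters are needed.

If the entries of the $k$-th vector are at most $L+k$, the iterates have bit size $O(L+k)$ for fixed $n$. The maximal length of such sequences outgrows any given primitive recursive function of $L$ once $n$ is large enough [12]. Hence the class of bounds in Corollary 1 cannot be lowered, even for linear SIPs.

### 5.2 An a priori bound without a packing argument

Let $\mathcal X=\mathcal Y=\{x\in\mathbb R^2:x_1<x_2\}$ and

$$g(x,y)=\min\{1,(x_1-y_2)^2/(y_2-y_1)^2\}, \tag{E2}$$

with the exact rule $y=x$. Admissible runs satisfy $x^j_1=x^i_2$ for $i<j$. Thus $N(\varepsilon)=2$, and case 1 occurs.

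However, by Ramsey's theorem, every finite partition of $\mathcal X$ has a part containing two points $(a,b)$ and $(b,c)$. So $\mathcal X$ cannot be divided into finitely many parts that every run visits at most once. Theorem 2 therefore covers bounds that no single packing argument explains.

### 5.3 Discussion of the assumptions

*Admissible runs.* Termination under exact solution of (LBP) for one objective does not imply the bound of Corollary 1. Let $F$ be the piecewise affine transition map of a counter machine with initial configuration $s_0\in\mathbb N^q$. Write $x=(t,s)$ and $y=(\tau,\sigma)\in\mathcal Y=\mathbb R^{1+q}$, and minimize $t$ over $\mathcal X=\{t\ge\min\{1,\|s-s_0\|\}\}$. Let

$$g(x,y)=\min\Big\{\frac1{1+\|x-y\|},\ \tau+1+\min\{1,\|s-F(\sigma)\|\}-t\Big\}, \tag{E3}$$

where the second entry is omitted if $\sigma$ is a halting configuration.

The unique lower-level maximizer is $y=x$. The unique iterates are $(k,F^k(s_0))$, $k=0,1,\dots$, until the machine halts and (LBP) becomes infeasible. For a machine that always halts, the number of iterations is finite but can exceed any prescribed computable function of the input.

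*Definability.* Let $\mathcal X=\mathcal Y\subset[0,1]$ be well-ordered of type $\omega^\omega$. Let $g(x,y)=1$ for $x\ge y$ and $g(x,y)=0$ otherwise, with the rule $y=x$. The admissible runs are the decreasing sequences. They are all finite, but no finite number of counters suffices.

*Pairwise compatibility.* Theorem 2 fails for relations on triples. Require any three points of a planar set to form a triangle with all angles at most $\pi-\varepsilon$. For $\varepsilon=\pi/p$ with $p\ge3$ an integer, the largest such set has between $2^{p-1}$ and $2^p$ points [20].

## 6 Conclusion and outlook

We derived consequences of guaranteed termination of adaptive discretization without assuming compact host sets. For definable data, termination is always witnessed by lexicographic progress, with a number of counters that depends only on the dimensions. For semialgebraic data, an a priori iteration bound that is finite for every tolerance can be taken polynomial in $1/\varepsilon$.

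Three questions remain open. For $n_x=n_y=n$, the worst-case number of counters lies between $n+1$ and $n^2+n+1$, and we do not know its order of growth. The proof of Theorem 2 gives no useful estimate of the exponent $\kappa$. Finally, we do not know whether Theorem 2 holds, with a definable bound, in every o-minimal structure.

## A Proof of Lemma 4

We may assume $k\ge3$. Fix $q>9n^4$. We first find an arbitrarily long subsequence with $v^i=Gu^i$, where $G$ has $n'\le n$ columns, $u^i\in(0,\infty)^{n'}$, and

$$u^j_{\mu+1}/u^j_\mu\ge q\,u^i_{\mu+1}/u^i_\mu\qquad(i<j,\ \mu<n'). \tag{7}$$

All passages to homogeneous subsequences use the finite Ramsey theorem.

Make the sign of the determinant the same for all increasing $n$-tuples. If it is zero, the vectors lie in a proper subspace, and we use induction on $n$. The case $n=1$ is clear. So let $n\ge2$ and, after a reflection, let all these determinants be positive.

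Fix $\mu<n$. In an increasing $(n+2)$-tuple, regard the first $\mu-1$ and the last $n-1-\mu$ vectors as fixed, and number the middle ones $1,2,3,4$. For $i<j$, let $[ij]>0$ be the determinant with the middle vectors $i,j$ inserted between the fixed ones. The Plücker relation reads $[13][24]=[12][34]+[14][23]$. Put

$$\theta(1234)=\frac{[12][34]}{[13][24]}.$$

For five middle vectors, the Plücker relation gives $[13][45]\le[14][35]$, and therefore

$$\theta(2345)=\frac{[23][45]}{[24][35]}\le\frac{[23][14]}{[24][13]}=1-\theta(1234).$$

Color the $(n+2)$-tuples by whether $\theta\le1/2$, for each $\mu$. By the last inequality, $\theta\le1/2$ holds throughout any long homogeneous subsequence.

Reserve the first $n-1$ vectors $l_1,\dots,l_{n-1}$ and the last $n-1$ vectors $r_1,\dots,r_{n-1}$ of this subsequence. Define

$$u_\mu(v)=\det(l_1,\dots,l_{\mu-1},v,r_\mu,\dots,r_{n-1}),\qquad\mu=1,\dots,n.$$

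These linear forms are positive on the remaining vectors. They are independent because their values at $l_1,\dots,l_{n-1},r_1$ form a nonsingular triangular matrix. Let $G$ be the inverse of the map $v\mapsto u(v)$.

From $v^i$ to $v^j$ with $i<j$, the ratio $u_{\mu+1}/u_\mu$ is multiplied by $1/\theta\ge2$, where the middle vectors are $l_\mu,v^i,v^j,r_\mu$. Keeping every $\lceil\log_2q\rceil$-th vector gives (7).

Now consider, for each $\ell$, all pairs of distinct positions with nonzero entries in $G^\top T_\ell G$. Color $i<j$ by whether the absolute ratio of the two corresponding terms is above $3n^2$, below $1/(3n^2)$, or in between. Pass to a homogeneous subsequence of length $k$.

The two positions differ in their row or their column. By (7), changing only $i$ or only $j$, respectively, changes the ratio by a factor of at least $q>(3n^2)^2$. Thus the third color does not occur. Unless $G^\top T_\ell G=0$, one fixed term therefore exceeds each other term by the factor $3n^2$. Padding $G$ with zero columns and $u^i$ with ones completes the proof. □
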